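# Linear Bandits with Abstention: Simultaneously Optimal Regret and All Minimax Phase Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit problem with fixed-regret abstention, the agent may observe the chosen arm while paying a known regret $c$ in place of its gap. Yang, Jin and Tan gave an asymptotically optimal algorithm for $K$ independent arms that is minimax optimal apart from an additive sum of gaps. They asked whether abstention can improve the guarantees for linear bandits. We strengthen their theorem and answer their question. For every finite action set spanning $\mathbb R^d$, one anytime policy attains the optimal asymptotic constant and, at every horizon $T$, is within a universal factor of the minimax regret of that action set. There is no additive term and no bound on the parameter. We also find every form the minimax regret can take. Up to universal constants it equals
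$$\min\big\{cT,\ cd+\sqrt T\,\phi\big((c\sqrt T)^{1/3}\big)\big\}$$
for a concave nondecreasing function $\phi$ with values in $[\sqrt d,d]$, and every such $\phi$ occurs.

## 1 Introduction

A bandit agent ordinarily pays for information by accepting the rewards of inferior arms. Abstention, introduced in this form by Yang et al. (2026), caps that payment. The agent sees the outcome of its arm but is charged a fixed regret $c$. For $K$ Gaussian arms with gaps $\Delta_i$, their main theorem provides an algorithm with
$$
\limsup_{T\to\infty}\frac{R(T)}{\log T}\le 2\sum_{i:\Delta_i>0}\frac{\Delta_i\wedge c}{\Delta_i^2},
\qquad
R(T)\le\begin{cases}cT,&c\le\sqrt{K/T},\\ \alpha\big(\sqrt{KT}+\sum_i\Delta_i\big),&c>\sqrt{K/T},\end{cases}
\tag{1}
$$
where $\alpha$ is a universal constant.

Two issues remain. First, the sum of gaps in (1) is unbounded. When $c>1$, their algorithm accepts the reward of an unseen arm at time $K$, so its worst-case regret is infinite. Second, the arms are unrelated. An advertiser whose campaigns share features may want to test a poor campaign, under abstention, for what it reveals about the good ones. Yang et al. (2026, Remark 5 and Section 6) leave this linear setting open.

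**Main contributions.**

(i) For every finite action set, we give an anytime policy that is asymptotically optimal and always within a universal factor of that set's minimax regret. With a known horizon the factor is $1+o(1)$ (Theorem 1). For $K$ independent arms, the minimax regret over all of $\mathbb R^K$ has order $\min\{cT,\sqrt{KT}+cK\}$.

(ii) We give a black-box reduction that makes any policy asymptotically optimal at an additive price independent of the instance (Theorem 2). Yang et al. obtained a general reduction only for their other model, fixed-reward abstention.

(iii) We classify the minimax rates of all action sets, with no logarithmic loss (Theorems 4 and 5). In particular, there can be an intermediate $c^{1/3}T^{2/3}$ phase. In it, selective abstention beats both always abstaining and never abstaining by a power of $d$.

### 1.1 Related Work

**Canonical linear bandits.** Lattimore and Szepesvári (2017) found the optimal asymptotic constant. Tirinzoni et al. (2020), Kirschner et al. (2021) and Ren et al. (2024) attain it together with worst-case bounds. Those bounds carry logarithmic factors, assume bounded means, and are not tailored to the geometry of the action set. Our Algorithm 2 takes its architecture of estimating an allocation, testing and falling back from Lattimore and Szepesvári (2017), Combes et al. (2017) and Ren et al. (2024). Wang (2026) proved a log-free $O(d\sqrt T)$ bound for phased elimination. Our Lemma 3(b) adapts its idea to unbounded parameters. Zhu et al. (2026) isolate an additive burn-in term in Bayesian regret, up to logarithmic factors.

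**Abstention and costly information.** Neu and Zhivotovskiy (2020) study abstention with expert advice. Rates of order $T^{2/3}$ are familiar from paid observations (Seldin et al., 2014) and from the classification of partial monitoring games (Bartók et al., 2014). Hao et al. (2020) obtain a transition between $T^{2/3}$ and $\sqrt T$ in sparse linear bandits by using informative arms with large gaps. The lower bound in Theorem 5 uses the same mechanism.

**Borrowed tools.** The scaling in (3) is the weak-signal scaling of sequential experiments (Kuang and Wager, 2024). Algorithm 1 combines Gaussian data splitting (Leiner et al., 2021) with a potential argument in the spirit of online row sampling (Cohen et al., 2016).

## 2 Problem Setup

**Linear bandits with abstention.** The action set $\mathcal A\subset\mathbb R^d$ has $K<\infty$ elements and spans $\mathbb R^d$, where $d\ge2$. An instance is any $\theta\in\mathbb R^d$. At time $t$, a possibly randomized policy chooses an arm $A_t$ and an abstention indicator $B_t\in\{0,1\}$. Whatever the value of $B_t$, it observes $X_t=\langle A_t,\theta\rangle+\eta_t$, with independent standard Gaussian noise. The model of Yang et al. is $\mathcal A=\{e_1,\dots,e_d\}$.

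**Regret minimization.** Let $\Delta_a(\theta)=\max_{a'\in\mathcal A}\langle a'-a,\theta\rangle$. The *loss* of $(a,0)$ is $\Delta_a(\theta)$, and the loss of $(a,1)$ is $c>0$. The regret $R_{\theta,c}(T,\pi)$ is the expected total loss in $T$ rounds. The minimax regret is
$$V(T,c)=\inf_\pi\sup_{\theta\in\mathbb R^d}R_{\theta,c}(T,\pi).$$
A policy is *consistent* if $R_{\theta,c}(T,\pi)=o(T^p)$ for all $\theta\in\mathbb R^d$ and $p>0$. We use the same term for a sequence of horizon-dependent policies.

For $w\in[0,\infty)^{\mathcal A}$, put $H(w)=\sum_aw_aaa^\top$. When $\theta$ has a unique best arm $a^*$, define
$$
\begin{aligned}
\mathcal W(\theta)&=\big\{w: H(w)\succ0,\ \|a^*-a\|^2_{H(w)^{-1}}\le\Delta_a^2/2\ \text{ for all }a\ne a^*\big\},\\
C(\theta,c)&=\inf_{w\in\mathcal W(\theta)}\sum_aw_a(\Delta_a\wedge c).
\end{aligned}\tag{2}
$$
The set $\mathcal W(\theta)$ is convex. For independent arms, $C(\theta,c)$ is the constant in (1). Finally, let
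$$
F(\gamma)=\inf_{n\ge1}\frac{V(n,\gamma/\sqrt n)}{\sqrt n},\qquad U(T)=\sqrt T\,F(c\sqrt T).\tag{3}
$$
Taking $n=T$ shows that $U(T)\le V(T,c)$.

**Other notations.** We write $x\wedge y=\min\{x,y\}$ and $\|x\|_Q^2=x^\top Qx$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on $\mathcal A$ and $c$, and on $\theta$ when it is fixed. We fix a *spanner*: a list $x_1,\dots,x_{2d}\in\mathcal A$ for which $\Sigma=\sum_ix_ix_i^\top$ satisfies $aa^\top\preceq\Sigma$ for every arm (Lemma 1).

## 3 Fixed-Regret Setting

Our policy has two main components. The first controls the worst case. It runs fixed-horizon policies on synthetic observations, each carrying a small fraction of the information in one real observation.

For each $k\ge0$, choose an integer $n_k\ge12\cdot4^k$ and a policy $\pi_k$ such that, with $\delta_k=4^k/n_k$,
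$$
\sup_\theta R_{\theta,c\sqrt{\delta_k}}(n_k,\pi_k)\le2\sqrt{n_k}\,F(2^kc).\tag{4}
$$
This is possible by Lemma 4, since $F>0$ by Theorem 3.

> **Algorithm 1: Sample Splitting with Abstention**
>
> 1. Pull the spanner with abstention. Set $Q=\Sigma$ and $z=\sum_{i\le2d}x_iX_i$. Each later pull of an arm $a$, with observation $X$, adds $aa^\top$ to $Q$ and $aX$ to $z$.
> 2. In epoch $k=0,1,\dots$, run $\pi_k$ for $n_k$ steps. When it proposes $(a,b)$, do the following.
>    - (a) If $\|a\|_{Q^{-1}}^2>3$, pull $a$ with abstention.
>    - (b) With probability $6\delta_k$, play $(a,b)$.
>    - (c) Put $x=\sqrt{\delta_k}\,a$ and draw $\omega\sim\mathcal N(0,1)$. Give $\pi_k$ the observation $\tilde X=x^\top Q^{-1}z+(1-\|x\|_{Q^{-1}}^2)^{1/2}\omega$. Subtract $xx^\top$ from $Q$ and $x\tilde X$ from $z$.

The second component controls the asymptotic regret. It uses an *exploration stream*, which sees only its own observations. Batch $k=1,2,\dots$ of the stream has three steps.

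1. Pull the spanner with abstention. Let $\tilde\theta_k$ be the least-squares estimate from these spanner pulls in batches $1,\dots,k$.
2. Let $w^k$ be the least-norm minimizer of $\sum_aw_a(\Delta_a(\tilde\theta_k)\wedge c)$ over $\mathcal W(\tilde\theta_k)\cap[1/k,k]^{\mathcal A}$. Put $w^k=0$ if this set is empty or undefined.
3. Pull each arm $\lceil kw^k_a\rceil$ times. Abstain if and only if $\Delta_a(\tilde\theta_k)>c$ or $k<16d/c^2$.

Let $G_k$, $\hat\theta_k$ and $\hat a_k$ be the Gram matrix, the least-squares estimate and an empirically best arm, computed from all pulls in the first $k$ batches. Set
$$
Z_k=\min_{a\ne\hat a_k}\frac{\Delta_a(\hat\theta_k)}{\|\hat a_k-a\|_{G_k^{-1}}},\qquad
q_k(y)=\sqrt{(1+1/k)\big(2y+d\log(1+3Kk^3)\big)},
$$
and $L_t=\log\big(16(1+1/c)\,t\log^2(t+1)\big)$.

> **Algorithm 2: Testing with Abstention**
>
> **Input:** a base policy $\pi$ and a nondecreasing budget $\beta(t)\ge0$.
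>
> At time $t$, let $k$ be the number of completed batches.
> 1. If $k\ge1$ and $Z_k>q_k(L_t)$, play $(\hat a_k,0)$.
> 2. Otherwise, if the stream has made at most $\beta(t)-1$ pulls, make its next pull.
> 3. Otherwise, take the next step of $\pi$, which sees only its own observations.

### 3.1 Upper Bounds

**Theorem 1.** *For every $\mathcal A$ and $c>0$, there is a consistent anytime policy $\pi$ such that*
$$\limsup_{T\to\infty}\frac{R_{\theta,c}(T,\pi)}{\log T}\le C(\theta,c)$$
*for every $\theta$ with a unique best arm, and*
$$\sup_{\theta\in\mathbb R^d}R_{\theta,c}(T,\pi)\le500\,V(T,c)\qquad\text{for all }T\ge1.$$
*If the horizon is known, there is a consistent sequence of policies with the same asymptotic bound and with worst-case regret $V(T,c)+O(\log^4T)=(1+o(1))V(T,c)$.*

The asymptotic part follows from a reduction that assumes nothing about its base policy.

**Theorem 2.** *For every base policy $\pi$ and all $\theta$ and $T$, Algorithm 2 satisfies*
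$$R_{\theta,c}(T)\le R_{\theta,c}(T,\pi)+3c\,\beta(T).$$
*If $\beta(t)/\log^3t\to\infty$ and $\theta$ has a unique best arm, then also $R_{\theta,c}(T)\le(C(\theta,c)+o(1))\log T$, uniformly over $\pi$.*

Both theorems are proved in Appendix B.1.

**Remark 1.** Theorem 2 recovers (1) from any canonical algorithm with regret $\lesssim\sqrt{KT}+\sum_i\Delta_i$. Take $\beta(t)=\sqrt t/c$ and, as Yang et al. do, also abstain whenever $t\le K/c^2$.

### 3.2 Lower Bounds

**Theorem 3.** *For every consistent policy $\pi$ and every $\theta$ with a unique best arm,*
$$\liminf_{T\to\infty}\frac{R_{\theta,c}(T,\pi)}{\log T}\ge C(\theta,c).$$
*Moreover, for every $\mathcal A$, $c$ and $T$,*
$$V(T,c)\ge\max\Big\{\tfrac1{50}\big(cT\wedge\sqrt{dT}\big),\ c\big(T\wedge(d-1)\big)\Big\}.$$

The proof is in Appendix B.2.

**Asymptotic optimality.** Theorems 1 and 3 identify $C(\theta,c)$ as the optimal constant. As Yang et al. anticipated, adding an abstention rule to a canonically optimal sampling rule no longer suffices.

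To see this, we adapt an example of Lattimore and Szepesvári (2017). Take $c<1/2$, $\theta=(1,0)$, and the arms $(1,0)$, $(1-c,\sqrt{2c})$ and $(0,1)$. Feasibility in (2) requires $2cw_2+w_3\ge4/c$, and strict inequality suffices when $w_1$ is large. Hence $C(\theta,c)=4$, approached by exploring the worst arm. The canonical objective $cw_2+w_3$ instead forces $w_3\to0$ and $w_2\to2/c^2$. That allocation costs at least $2/c$ under every abstention rule.

**Minimax optimality.** For $K$ independent arms, Theorem 5 below gives
$$V(T,c)\asymp\min\{cT,\ \sqrt{KT}+cK\}.$$
Thus Theorem 1 removes the sum of gaps from (1) whenever $T\ge Kc^2$. For shorter horizons, the term $cK$ cannot be avoided. The proof of Theorem 3 shows that every policy with finite worst-case regret pays $c(T\wedge(K-1))$ even at $\theta=0$.

## 4 Phase Transitions of the Minimax Regret

Apart from the burn-in term $cK$, independent arms have one transition, from $cT$ to $\sqrt{KT}$. We now describe all the possibilities. Let $\Phi_d$ be the set of concave nondecreasing functions $\phi:[0,\infty)\to[\sqrt d,d]$.

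**Theorem 4.** *For every action set $\mathcal A$, there is $\phi\in\Phi_d$ such that, for all $c>0$ and $T\ge1$,*
$$
V(T,c)\asymp\min\Big\{cT,\ cd+\sqrt T\,\phi\big((c\sqrt T)^{1/3}\big)\Big\}.\tag{5}
$$
*Conversely, every $\phi\in\Phi_d$ satisfies (5) for some finite action set spanning $\mathbb R^d$.*

The converse uses an explicit family, obtained by replacing each independent arm with the vertices of a box. For $\varepsilon\in[0,\infty)^{d-1}$, let
$$\mathcal A_\varepsilon=\Big\{e_i+\sum_{j<d}s_j\varepsilon_je_j:\ 1\le i\le d,\ s\in\{\pm1\}^{d-1}\Big\}.$$

**Theorem 5.** *For the action set $\mathcal A_\varepsilon$ and all $c>0$ and $T\ge1$,*
$$V(T,c)\asymp\min\Big\{cT,\ cd+\sqrt{dT}+\sum_{j<d}\min\big\{\sqrt T,\ (c\varepsilon_j^2)^{1/3}T^{2/3}\big\}\Big\}.$$

Both theorems are proved in Appendix C. The choice $\varepsilon=0$ gives independent arms.

**Remark 2.** If every $\varepsilon_j=1/d$, then
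$$V(T,c)\asymp c(d\wedge T)+\min\{cT,\ (cd)^{1/3}T^{2/3},\ d\sqrt T\}.$$
Take $T\ge4d^4$ and $c=d/\sqrt T$. The minimax regret then has order $d^{2/3}\sqrt T$, whereas always abstaining costs $d\sqrt T$. Never abstaining also costs $\gtrsim d\sqrt T$, even on instances with all gaps at most one. For this last claim, use the instances of Appendix C.2 with $\gamma=d^2$, whose gaps are at most $2d^2/\sqrt T$.

## 5 Conclusions and Future Work

Asymptotic and minimax optimality are compatible on every finite linear action set with fixed-regret abstention. Abstention can improve both guarantees, and (5) describes its possible effects on the minimax rate.

Theorem 1 is a statistical result. It calls near-minimax fixed-horizon policies, which we do not claim can be computed efficiently for general $\mathcal A$. We have not optimized the lower-order asymptotic terms, and Algorithm 1 relies on Gaussian noise. Efficient implementations, other noise laws and the fixed-reward model are left for future work.

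## Appendix A: Auxiliary Lemmas

We use three standard facts (Lattimore and Szepesvári, 2020, Chapters 14–15):

- Pinsker's inequality: $\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P,P')/2}$.
- The Bretagnolle–Huber inequality: $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.
- The divergence decomposition: $\mathrm{KL}(P_\theta,P_{\theta'})=\frac12\mathbb E_\theta\sum_t\langle A_t,\theta-\theta'\rangle^2$.

Losses are nonnegative, so stopping a procedure early never increases its regret.

**Lemma 1** (see Bhaskara et al., 2023). *Every finite nonempty $S\subset\mathbb R^d$ contains points $x_1,\dots,x_{2d}$, with repetitions allowed, such that $aa^\top\preceq\sum_ix_ix_i^\top$ for all $a\in S$.*

*Proof.* Work in the span of $S$, and choose the list to maximize the determinant of $M=\sum_ix_ix_i^\top$. Write $\tau_a=\|a\|^2_{M^{-1}}$. Since $\sum_i\tau_{x_i}\le d$, some member $x$ has $\tau_x\le1/2$. Replacing it by $a$ multiplies the determinant by $(1-\tau_x)(1+\tau_a)+(x^\top M^{-1}a)^2$. This is at most one, so $\tau_a\le1$. ∎

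Consequently, after $m$ passes through such a list, the least-squares estimate satisfies
$$|\langle a-a',\tilde\theta-\theta\rangle|\le2\xi/\sqrt m\qquad(a,a'\in S),\tag{6}$$
where $\xi$ is the norm of a standard Gaussian vector of dimension at most $d$.

**Lemma 2** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let the arms $a_s$ be chosen adaptively, with noise $\eta_s$, and put $\bar G_n=\Sigma+\sum_{s\le n}a_sa_s^\top$. With probability at least $1-e^{-y}$, for all $n$,*
$$\Big\|\sum_{s\le n}a_s\eta_s\Big\|^2_{\bar G_n^{-1}}\le2y+\log\frac{\det\bar G_n}{\det\Sigma}.$$

**Lemma 3.** *In each case below, there is a constant $h$, depending only on $d$, with the following property. For every $n$, some procedure makes at most $h$ warm-up pulls and then $n$ main pulls, and for every $\theta$ the expected total gap of the main pulls is at most $\rho\sqrt n+h$.*

*(a) There are $d$ independent arms, and $\rho=40\sqrt d$.*

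*(b) The arms form any finite subset of $\mathbb R^d$ with $d\ge1$, and $\rho=132d$.*

*Proof.* (a) Pull each arm once. Keep the arms whose observation is within $r=\sqrt{n/d}$ of the largest. Let $\xi$ be the range of the $d$ noise variables. Every retained arm has gap at most $r+\xi$, and the best retained arm has gap at most $(\xi-r)_+\le\xi^3/r^2$.

Now run MOSS on the retained arms. On at most $d$ arms, its regret is at most $39\sqrt{dn}$ plus the sum of their gaps (Lattimore and Szepesvári, 2020, Theorem 9.1). The total is therefore at most $40\sqrt{dn}+d\,\mathbb E[\xi+\xi^3]$.

(b) Let $J$ be the least positive integer with $2d\,4^J\ge n$, and put $r_j=\sqrt d\,2^{(J-j)/2}$. Start with all arms active. In phase $j=0,\dots,J$, make $4^j$ passes through a spanner of the active set. Using only that phase's data, keep the arms whose estimated gap within the active set is at most $2^{1-j}r_j$. Phase 0 is the warm-up, and we stop after $n$ further pulls.

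Let $\Gamma_j$ be the true gap of the best arm active in phase $j$, and let $\xi_j$ be as in (6). Then
$$\Gamma_{j+1}-\Gamma_j\le2^{1-j}(\xi_j-r_j)_+\le2^{1-j}\xi_j^4/r_j^3.$$
Since $\Gamma_0=0$ and $\mathbb E\xi_j^4\le3d^2$, summation gives $\mathbb E\Gamma_J\le15\sqrt d\,2^{-J}$. Every arm active in phase $j+1$ has gap at most $\Gamma_J+2^{1-j}(r_j+\xi_j)$, and $\mathbb E\xi_j\le r_j$. The expected total gap is thus at most
$$15n\sqrt d\,2^{-J}+\sum_{j<J}2d\,4^{j+1}2^{2-j}r_j\le15n\sqrt d\,2^{-J}+78d^{3/2}2^J.$$
Because $\sqrt{n/(2d)}\le2^J\le2+2\sqrt{n/(2d)}$, this is at most $132d\sqrt n+156d^{3/2}$. ∎

**Lemma 4.** *The function $F$ is nondecreasing, $F(\gamma)\le\gamma\wedge132d$, and $F(s\gamma)\le sF(\gamma)$ for $s\ge1$. The infimum in (3) is unchanged when restricted to $n\ge n_0$, for any $n_0$.*

*Proof.* Directly from the losses, $V(n,c)\le cn$ and $V(n,c)\le V(n,sc)\le sV(n,c)$. For the bound $132d$, abstain during the warm-up of Lemma 3(b) and let $n\to\infty$.

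For the last claim, repeat each decision of a policy $m$ times, and give the policy $\sqrt m$ times the average observation. It then faces the instance $\sqrt m\,\theta$. Losses are homogeneous in $(\theta,c)$, so $V(mn,c/\sqrt m)\le\sqrt m\,V(n,c)$. ∎

In particular,
$$U(S)\le\sqrt{S/T}\,U(T)\ \text{ for }S\le T,\qquad U(S)\le(S/T)\,U(T)\ \text{ for }S\ge T.\tag{7}$$

## Appendix B: Analysis of the Fixed-Regret Setting

### B.1 Upper Bounds

We use Theorem 3, whose proof in Appendix B.2 does not depend on this subsection.

**Lemma 5.** *For all $\theta$ and $T$, Algorithm 1 satisfies*
$$R_{\theta,c}(T)\le108\,U(T)+3c(d\wedge T)\le114\,V(T,c).$$
*In particular, $V(T,c)\asymp U(T)+c(d\wedge T)$.*

*Proof.* **The synthetic observations.** After step (a) we have $\|a\|^2_{Q^{-1}}\le3$, because pulling $a$ changes this quantity from $u$ to $u/(1+u)$. Hence $\|x\|^2_{Q^{-1}}\le1/4$ in step (c), and $Q$ stays positive definite.

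Let $\mathcal G$ be the history of proposals, coin tosses, synthetic observations and internal randomness of the $\pi_k$. It determines $Q$ and all real decisions. We claim that, given $\mathcal G$, we always have $z\sim\mathcal N(Q\theta,Q)$.

This holds initially and is preserved by real pulls. In step (c), the pair $(z,\tilde X)$ is conditionally Gaussian, with $\tilde X\sim\mathcal N(\langle x,\theta\rangle,1)$ and $\operatorname{Cov}(z,\tilde X)=x$. Therefore $z-x\tilde X$ is independent of $\tilde X$, with mean $(Q-xx^\top)\theta$ and covariance $Q-xx^\top$. This proves the claim.

It follows that $\pi_k$ faces exactly the instance $\sqrt{\delta_k}\theta$. Given $\mathcal G$ at the start of epoch $k$, the expected loss of that epoch's step (b) pulls is, by homogeneity and (4),
$$6\sqrt{\delta_k}\,R_{\sqrt{\delta_k}\theta,\sqrt{\delta_k}c}(n_k,\pi_k)\le12\,U(4^k).\tag{8}$$

**Pulls in step (a).** Consider the potential
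$$\Psi(Q)=\log\det(Q+\Sigma)-\log\det Q\ge0,$$
whose initial value is $d\log2$. Write $u=\|a\|^2_{Q^{-1}}$ and $v=\|a\|^2_{(Q+\Sigma)^{-1}}\le u\wedge1$. Whenever $1+su>0$,
$$\Psi(Q+saa^\top)-\Psi(Q)=\log\frac{1+sv}{1+su}\le-\frac{s(u-v)}{1+su}.$$
A pull in step (a) has $s=1$ and $u>3$, so by the equality it lowers $\Psi$ by at least $\log2$.

Steps (b) and (c) together have $s=1-\delta_k$ with probability $6\delta_k$, and $s=-\delta_k$ otherwise. Here $u\le3$ and $\delta_k\le1/12$. The expected change of $\Psi$ is thus at most
$$(u-v)\,\delta_k\Big(-6\cdot\frac{11}{45}+\frac43\Big)\le0.$$
So step (a) makes at most $d$ pulls in expectation over the entire run. Together with the initial spanner, these pulls cost at most $3c(d\wedge T)$ by time $T$.

**Pulls in step (b).** Let $k_0\ge0$ be the least integer with $4^{k_0}\ge T$. By (7), $\sum_{k\le k_0}U(4^k)\le2U(4^{k_0})\le8U(T)$.

An epoch $k>k_0$ affects the first $T$ rounds only if epoch $k-1$ made fewer than $4^{k-1}$ pulls in step (b). That count is binomial with mean $6\cdot4^{k-1}$. By the Chernoff bound, the event has probability at most $\exp(-2\cdot4^{k-1})$. It is determined by $\mathcal G$ before epoch $k$. Combining (7) and (8), step (b) costs at most
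$$12\,U(T)\Big(8+\sum_{k\ge1}4^ke^{-2\cdot4^{k-1}}\Big)\le108\,U(T).$$
Finally, $U(T)\le V(T,c)$, and Theorem 3 gives $c(d\wedge T)\le2V(T,c)$. ∎

**Proof of Theorem 2.** Give the stream and the base policy separate noise sequences. Each is then an infinite process, of which Algorithm 2 executes a prefix.

The first $k$ batches contain at most $3Kk^3$ pulls, so $k\Sigma\preceq G_k\preceq3Kk^3\Sigma$. Apply Lemma 2 and use $G_k+\Sigma\preceq(1+1/k)G_k$. This gives a random variable $Y\ge0$ with
$$\mathbb P(Y>y)\le e^{-y},\qquad\|\hat\theta_k-\theta\|_{G_k}\le q_k(Y)\quad\text{for all }k.\tag{9}$$

**Uniform upper bound.** Suppose step 1 plays a suboptimal arm, and let $a^*$ be any optimal arm. By (9) and the test,
$$\Delta_{\hat a_k}\le\|a^*-\hat a_k\|_{G_k^{-1}}\big(q_k(Y)-q_k(L_t)\big)\le4\sqrt{(Y-L_t)_+}.$$
The right side has expectation at most $4e^{-L_t}$. Since $\sum_{t\ge1}1/(t\log^2(t+1))\le4$, step 1 costs at most $c$ over the entire run. It is never used by time $T$ if $\beta(T)<1$, so it also costs at most $c\beta(T)$.

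Every stream pull has loss at most
$$c+2\sup_{k\ge16d/c^2}\|\tilde\theta_k-\theta\|_\Sigma.$$
The estimates $\tilde\theta_k$ are averages of i.i.d. vectors, with $\mathbb E\|\tilde\theta_k-\theta\|_\Sigma^2=d/k$. Doob's $L^2$ inequality for reverse martingales bounds the second moment of the supremum by $c^2/4$. Thus step 2 costs at most $2c\beta(T)$. Step 3 costs at most $R_{\theta,c}(T,\pi)$. This proves the first claim.

**Asymptotic upper bound.** Fix $\theta$ with a unique best arm $a^*$, and write $C=C(\theta,c)$. Let $\Delta_{\min}$ be the smallest positive gap, and put $\bar\ell=\max\{c,\max_a\Delta_a\}$. Define
$$\zeta_k=\min_{a\ne a^*}\frac{\Delta_a}{\|a^*-a\|_{G_k^{-1}}}\ge\frac{\Delta_{\min}\sqrt k}{2}.$$
If $\zeta_k>q_k(Y)$, then (9) gives $\hat a_k=a^*$ and $Z_k\ge\zeta_k-q_k(Y)$. A failed test at time $t$, with $k\ge1$, therefore implies
$$\zeta_k\le q_k(Y)+q_k(L_t).\tag{10}$$
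Since $\log(1+3Kk^3)=o(k)$, it follows that $k\le\kappa(1+Y+L_t)$ for a constant $\kappa=\kappa(\mathcal A,\theta)$.

Step 3 also requires $3K(k+1)^3>\beta(t)-1$. Because $\beta(t)/\log^3t\to\infty$, for large $t$ step 3 can occur only if $Y>2\log t$. These events have summable probabilities, and each round costs at most $\bar\ell$. Hence step 3 costs $O(1)$, uniformly over $\pi$.

It remains to bound step 2. Fix $\eta\in(0,1/4)$. We claim that there are $r>0$ and $k_1\ge1$ such that, whenever $k\ge k_1$ and $\|\tilde\theta_k-\theta\|_\Sigma\le r$,
$$(1+\eta)w^k\in\mathcal W(\theta)\quad\text{and batch }k\text{ has loss at most }(C+\eta)k.\tag{11}$$

To prove this, choose $w^\circ\in\mathcal W(\theta)$ with positive entries and with objective value at most $C+\eta/4$ in (2). Fix $\lambda>1$. For small $r$, the estimate has best arm $a^*$, and its gaps are within a factor $\lambda$ of the true gaps. Then
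$$\lambda^2\mathcal W(\theta)\subseteq\mathcal W(\tilde\theta_k),\qquad\lambda^2\mathcal W(\tilde\theta_k)\subseteq\mathcal W(\theta).$$
For large $k$, the vector $\lambda^2w^\circ$ lies in $[1/k,k]^{\mathcal A}$. The estimated objective value of $w^k$ is therefore at most $\lambda^3(C+\eta/4)$. For $k\ge16d/c^2$, each allocated pull of $a$ has loss at most $\lambda(\Delta_a(\tilde\theta_k)\wedge c)$. The batch thus has loss at most $2dc+\lambda Kc+\lambda^4(C+\eta/4)k$. Taking $\lambda$ close to one and $k_1$ large proves (11).

Increase $k_1$ so that $q_k(y)\le(1+\eta)\sqrt{2y}+\eta k/2$ for all $k\ge k_1$ and $y\ge0$. Let $k^*$ be the least integer $\ge k_1$ such that $\|\tilde\theta_k-\theta\|_\Sigma\le r$ for all $k>k^*$. By Gaussian tail bounds, $k^*$ has finite moments of all orders.

For $k\ge k^*/\eta$, we have $\sum_{k^*<j\le k}j\ge(1-\eta^2)k^2/2$. By (11) and convexity, $G_k\succeq\frac12(1-\eta)k^2H(w)$ for some $w\in\mathcal W(\theta)$. Hence $\zeta_k\ge(1-\eta)k$.

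Let $\tau$ be the number of batches begun by time $T$. If $\tau>1$, the test failed with $k=\tau-1$ at some time $t\le T$. By (10),
$$\tau\le1+\frac{k^*}\eta+\frac{1+\eta}{1-2\eta}\big(\sqrt{2Y}+\sqrt{2L_T}\big).$$
The loss of the stream is at most $3K(k^*)^3\bar\ell+(C+\eta)\tau(\tau+1)/2$. Its expectation is therefore at most
$$\Big((C+\eta)\Big(\frac{1+\eta}{1-2\eta}\Big)^2+o(1)\Big)\log T.$$
Letting $\eta\to0$ completes the proof. ∎

Consistency must also hold when several arms are optimal. The next lemma provides this.

**Lemma 6.** *There are policies $\sigma_T$ such that $\sup_\theta R_{\theta,c}(T,\sigma_T)\le V(T,c)+O(\log^4T)$, and $R_{\theta,c}(T,\sigma_T)=O(\log^4T)$ for each fixed $\theta\in\mathbb R^d$.*

*Proof.* For nonempty $S\subseteq\mathcal A$, let $P_S$ be the orthogonal projection onto its span. There is an integer $\Lambda\ge1$ such that, for every $S$ and $a\in\mathcal A$, $\Lambda$ pulls from $S$ can produce a draw from $\mathcal N(\langle P_Sa,\theta\rangle,1)$. Indeed, write $P_Sa$ as a linear combination of $S$, average enough observations to bring the variance below one, and add independent noise.

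We may assume $T$ is large. Make $\lceil\log^4T\rceil$ passes through the spanner with abstention, obtaining the estimate $\tilde\theta$. Put $D=2\max_a\|a\|\cdot\|\tilde\theta-\theta\|$. The law of $D$ does not depend on $\theta$, and Gaussian tail bounds give
$$T\,\mathbb E\big[(1+D)\mathbf 1\{D>1/\log T\}\big]=o(1).\tag{12}$$

Consider the $K+1$ disjoint intervals $(r,4\Lambda r]$ with $r=(4\Lambda)^i/\log T$ and $0\le i\le K$. One of them contains no estimated gap. Fix its $r$. Since $T$ is large, $2\Lambda r\le c\wedge1$. Set
$$S=\{a:\Delta_a(\tilde\theta)\le r\},\qquad\theta'=P_S\theta+(I-P_S)\tilde\theta.$$
Take a policy with worst-case regret at most $V(T,c)+1$. Simulate it on $\theta'$, using only non-abstaining pulls from $S$. A proposed arm in $S$ is pulled once. The observation of any other arm is generated from $\Lambda$ pulls and the known shift $\langle a,(I-P_S)\tilde\theta\rangle$.

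Suppose $D\le1/\log T$. Since $\|\theta'-\tilde\theta\|\le\|\theta-\tilde\theta\|$, the gaps under both $\theta$ and $\theta'$ are within $r$ of the estimated gaps. Under both instances, arms in $S$ have gaps at most $2r$, and other arms have gaps at least $2\Lambda r$. The two instances have equal means on $S$, and hence equal gaps on $S$. So each proposal costs no more in reality than its loss under $\theta'$. Conditionally on $\tilde\theta$, the simulation costs at most $V(T,c)+1$.

If $D>1/\log T$, each pull costs at most $1+D$, and (12) applies. This proves the first claim.

For fixed $\theta$ and large $T$, the number $2r$ is below every positive gap. When $D\le1/\log T$, the set $S$ then contains only optimal arms. This proves the second claim. ∎

**Proof of Theorem 1.** Theorem 3 gives $U(T)\ge\sqrt{dT}/50$ for large $T$. By Lemmas 5 and 6, there is $T_0$ such that $\sigma_T$ has worst-case regret at most $109\,U(T)$ for all $T\ge T_0$.

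Define a base policy that runs Algorithm 1 for $T_0$ rounds and then runs $\sigma_{T_0},\sigma_{2T_0},\sigma_{4T_0},\dots$ in succession. By Lemma 5 and (7), its worst-case regret at any time $T$ is at most
$$114\,V(T,c)+\frac{109}{1-2^{-1/2}}\,U(T)\le487\,V(T,c).$$
On each fixed instance, its regret is $O(\log^5T)$.

Apply Theorem 2 to this policy with
$$\beta(t)=\min\Big\{\log^4t,\ \frac t{150},\ \frac{\sqrt{dt}}{150c}\Big\}.$$
The additive term is $O(\log^4T)$, so consistency is preserved. By Theorem 3, it is also at most $V(T,c)$. This proves the anytime statement.

For a known horizon, use $\sigma_T$ as the base policy. The asymptotic bound still holds, because it is uniform over base policies. ∎

### B.2 Lower Bounds

**Proof of Theorem 3.**

**Asymptotic lower bound.** Every pull of $a$ has loss at least $\Delta_a\wedge c$. A consistent policy is therefore also consistent for the canonical regret. For such a policy, Lattimore and Szepesvári (2017, Theorem 1 and the accompanying appendix) show that $\bar G_T=\mathbb E\sum_{t\le T}A_tA_t^\top$ is eventually invertible, and that
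$$\limsup_{T\to\infty}\ (\log T)\,\|a^*-a\|^2_{\bar G_T^{-1}}\le\Delta_a^2/2\qquad(a\ne a^*).$$
Fix $\eta>0$. For large $T$, the vector of expected pull counts, multiplied by $(1+\eta)/\log T$, thus lies in $\mathcal W(\theta)$. Hence $R_{\theta,c}(T,\pi)\ge C(\theta,c)\log T/(1+\eta)$. Let $\eta\to0$.

**Minimax lower bound.** The Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1) gives a distribution $p$ on $\mathcal A$ with $\|a\|^2_{H(p)^{-1}}\le d$ for all arms. Equality holds on the support of $p$, because the $p$-average is $d$.

Put $\Delta=\frac18(c\wedge\sqrt{d/T})$. Draw $x\sim p$, and let $\theta_x=\Delta H(p)^{-1}x/d$. Then
$$|\langle a,\theta_x\rangle|\le\Delta=\langle x,\theta_x\rangle,\qquad\mathbb E_{x\sim p}\langle a,\theta_x\rangle^2\le\Delta^2/d.$$
All gaps are at most $2\Delta\le c$. The total loss on $\theta_x$ is therefore at least
$$\sum_{t\le T}\big(\Delta-\langle A_t,\theta_x\rangle\big)\in[0,2T\Delta].$$
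Under the law $P_0$ of the instance $\theta=0$, the mean of this sum, averaged over $x$, is at least $T\Delta(1-1/\sqrt d)$. Also $\mathbb E_x\mathrm{KL}(P_0,P_{\theta_x})\le T\Delta^2/(2d)$. By Pinsker's and Jensen's inequalities, the average regret is at least
$$T\Delta\Big(1-\frac1{\sqrt2}-\Delta\sqrt{T/d}\Big)\ge\frac{cT\wedge\sqrt{dT}}{50}.$$

For the other term, let $t\le T\wedge(d-1)$. Suppose that under $\theta=0$, with positive probability, the first $t$ arms are $a_1,\dots,a_t$ and $B_t=0$. These arms do not span $\mathbb R^d$, so some $a-a_t$ with $a\in\mathcal A$ lies outside the span of $a_1,\dots,a_{t-1}$. Choose $\theta$ orthogonal to $a_1,\dots,a_{t-1}$ with $\langle a-a_t,\theta\rangle>0$. The event has the same probability under every multiple of $\theta$, so the worst-case regret is infinite.

Thus, under $\theta=0$, every policy with finite worst-case regret abstains in the first $T\wedge(d-1)$ rounds almost surely. ∎

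## Appendix C: Analysis of the Phase Transitions

By Lemma 5, it suffices to determine $F$. For $\mathcal A_\varepsilon$, write
$$g_j=1\wedge(\gamma\varepsilon_j^2)^{1/3},\qquad g=\sum_{j<d}g_j.$$
Theorem 5 follows once we show
$$F(\gamma)\asymp\gamma\wedge(\sqrt d+g).\tag{13}$$
We label the arms by pairs $(i,s)$, using any one label when several give the same vector. The gap of $(i,s)$ is
$$\big(\max_k\theta_k-\theta_i\big)+\sum_{j<d}\varepsilon_j\big(|\theta_j|-s_j\theta_j\big).\tag{14}$$
In C.1 and C.2, the horizon is $n$ and $c=\gamma/\sqrt n$.

### C.1 Upper Bound in Theorem 5

Let $J=\{j:\gamma\varepsilon_j^2>1\}$. We first fix the signs outside $J$. Those with $\varepsilon_j=0$ are irrelevant.

For each other $j\notin J$, take any $s$. Pull $(j,s)$ and $(j,-s)$ with abstention, $m_j=\lceil n(\varepsilon_j/\gamma)^{2/3}\rceil$ times each. The average observation has law $\mathcal N(\theta_j,1/(2m_j))$. Set $s_j$ to its sign for the rest of the run. By Markov's inequality, the expected $j$-th term of (14) is then at most $\varepsilon_j/\sqrt{m_j}$. In total, coordinate $j$ costs at most
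$$2cm_j+n\varepsilon_j/\sqrt{m_j}\le3g_j\sqrt n+2c.$$

It remains to learn $i$ and $s_J$. With $s$ fixed, choosing $i$ is a problem with $d$ independent arms. With $i$ fixed, choosing $s_J$ is a linear bandit with arms $(1,s_J)\in\mathbb R^{|J|+1}$. The gaps of these two problems are the corresponding terms of (14).

In stage $k=0,1,\dots$, do the following.

1. With $s$ fixed, run Lemma 3(a) with $2^k$ main pulls. Then fix $i$ to the index used in a uniformly random main pull.
2. With $i$ fixed, run Lemma 3(b) with $2^k$ main pulls. Then fix $s_J$ in the same way.

Start from an arbitrary $s_J$. Abstain throughout stage 0 and during all warm-ups.

Put $\rho=40\sqrt d+132(|J|+1)$, and let $h$ serve for both procedures. A choice fixed in stage $k$ has expected gap at most $2^{-k}(\rho2^{k/2}+h)$ in its own problem. Stage $k\ge1$ therefore adds at most $5(\rho2^{k/2}+h)+2hc$ to the regret.

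Only stages with $2^k\le n$ occur. Summing, dividing by $\sqrt n$ and letting $n\to\infty$ gives
$$F(\gamma)\lesssim\sqrt d+|J|+\sum_{j\notin J}g_j=\sqrt d+g.$$
Together with $F(\gamma)\le\gamma$, this is the upper bound in (13).

### C.2 Lower Bound in Theorem 5

Theorem 3 gives $F(\gamma)\gtrsim\gamma\wedge\sqrt d$. It remains to prove $F(\gamma)\gtrsim\gamma\wedge g$, and we may assume $g>0$. Set
$$\kappa=\tfrac12\min\{1,\gamma/g\},\qquad u_j=\kappa g_j/\sqrt n,\qquad\delta_j=u_j/\varepsilon_j,$$
with $\delta_j=0$ when $\varepsilon_j=0$. For $\sigma\in\{\pm1\}^{d-1}$, consider the instance with $\theta_j=\sigma_j\delta_j$ for $j<d$ and $\theta_d=c+\max_j\delta_j$.

Since $2\sum_ju_j\le c$, the loss of $(i,s)$ is at least $2\sum_ju_j\mathbf 1\{s_j\ne\sigma_j\}$, with or without abstention. It is also at least $c\,\mathbf 1\{i\ne d\}$. Averaging the two bounds, the regret is at least $\sum_jr_j(\sigma)$, where
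$$r_j(\sigma)=u_j\sum_{t\le n}P_\sigma(s_{t,j}\ne\sigma_j)+\frac c2\,\mathbb E_\sigma N_j.$$
Here $N_j$ is the number of rounds with $i_t=j$.

Fix $j$ with $\varepsilon_j>0$, and let $\sigma'$ differ from $\sigma$ only at $j$. The means of $(i,s)$ under the two instances differ by $2\delta_j|\mathbf 1\{i=j\}+s_j\varepsilon_j|$. Hence
$$\mathrm{KL}(P_\sigma,P_{\sigma'})\le4\delta_j^2\,\mathbb E_\sigma N_j+4nu_j^2\le4\delta_j^2\,\mathbb E_\sigma N_j+1.$$

If $4\delta_j^2\,\mathbb E_\sigma N_j\le1$, the Bretagnolle–Huber inequality, applied in each round, gives
$$r_j(\sigma)+r_j(\sigma')\ge\frac{nu_j}{2e^2}=\frac{\kappa g_j\sqrt n}{2e^2}.$$
Otherwise, since $\gamma\varepsilon_j^2\ge g_j^3$ and $\kappa\le1/2$,
$$r_j(\sigma)\ge\frac c{8\delta_j^2}=\frac{\gamma\varepsilon_j^2\sqrt n}{8\kappa^2g_j^2}\ge\kappa g_j\sqrt n.$$
Averaging over $\sigma$ and summing over $j$ yields $V(n,c)\ge(\gamma\wedge g)\sqrt n/(8e^2)$ for every $n$. This completes the proof of (13), and hence of Theorem 5. ∎

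### C.3 Proof of Theorem 4

The key fact is that, once a policy does substantially better than always abstaining, the regret grows at most as the cube root of the abstention cost.

**Lemma 7.** *If $F(\gamma)<\gamma/2$, then for every $\gamma'>0$,*
$$F(\gamma')\le4F(\gamma)\big(1+(\gamma'/\gamma)^{1/3}\big).$$

*Proof.* Choose a horizon $n$ and a policy for the cost $c=\gamma/\sqrt n$, with worst-case regret $r<cn/2$. We can make $r/\sqrt n$ arbitrarily close to $F(\gamma)$. Put $\lambda=\lceil(\gamma'/\gamma)^{2/3}\rceil$.

We build a policy for the horizon $\lambda n$ and the cost $\lambda c$. A *trial* runs the given policy afresh for $n$ rounds and selects one of these rounds uniformly at random. If the policy did not abstain in that round, commit to its arm without abstention. Otherwise, start another trial.

A trial succeeds with probability $p\ge1-r/(cn)\ge1/2$. Its expected loss at the cost $\lambda c$ is at most $\lambda r$. By Wald's identity, all trials together cost at most $2\lambda r$. The committed arm has expected gap at most $r/(np)\le2r/n$, and it is played at most $\lambda n$ times. Hence $V(\lambda n,\lambda c)\le4\lambda r$, and
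$$F(\gamma')\le F(\lambda^{3/2}\gamma)\le4\sqrt\lambda\,r/\sqrt n.$$
Finally, $\sqrt\lambda\le1+(\gamma'/\gamma)^{1/3}$. ∎

**Every action set satisfies (5).** Define
$$\phi_0(x)=\inf_{\gamma:\,F(\gamma)<\gamma/2}F(\gamma)\big(1+x\gamma^{-1/3}\big).$$
The index set is nonempty because $F\le132d$. As an infimum of nondecreasing affine functions, $\phi_0$ is concave and nondecreasing.

Lemmas 4 and 7 give
$$F(\gamma)\le\min\{\gamma,\ 4\phi_0(\gamma^{1/3}),\ 132d\}.$$
In the other direction, for each $\gamma$, either $F(\gamma)\ge\gamma/2$ or $\phi_0(\gamma^{1/3})\le2F(\gamma)$. Also $F(\gamma)\ge(\gamma\wedge\sqrt d)/50$ by Theorem 3. Therefore $\phi=\min\{d,\sqrt d+\phi_0\}$ belongs to $\Phi_d$ and satisfies
$$F(\gamma)\asymp\gamma\wedge\phi(\gamma^{1/3}).\tag{15}$$
Lemma 5 turns (15) into (5).

**Every $\phi\in\Phi_d$ occurs.** Put
$$\psi(k)=\sup_{z\ge1}\frac{(\phi(z)-k)_+}{z}.$$
This function is finite, convex and nonincreasing, and $\psi(d)=0$. The numbers $y_j=\psi(j)-\psi(j+1)$, for $1\le j<d$, are thus nonnegative and nonincreasing. Take $\varepsilon_j=y_j^{3/2}$. With $x=\gamma^{1/3}$,
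$$g=\sum_{j<d}(1\wedge xy_j)=\min_{k\in\{1,\dots,d\}}\{k-1+x\psi(k)\}.$$

Let $x\ge1$. Since $k+x\psi(k)\ge\phi(x)$ for every $k$, we have $g\ge\phi(x)-1$.

For the reverse bound, take $k=\lceil\phi(x)\rceil$. Points $z\le x$ contribute nothing to $\psi(k)$. For $z>x$, concavity gives $\phi(z)/z\le\phi(x)/x$. Hence $x\psi(k)\le\phi(x)$ and $g\le2\phi(x)$.

It follows that $\phi(x)\le\sqrt d+g\le3\phi(x)$, so (13) gives (15) for $\gamma\ge1$. For $\gamma<1$, the right sides of (13) and (15) both equal $\gamma$. By Lemma 5, the action set $\mathcal A_\varepsilon$ satisfies (5) with the prescribed $\phi$. ∎
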